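# The Coherence of RBF Kernel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for the Nyström method with uniform sampling commonly require the leading eigenvectors of the input matrix to be incoherent. In this work we ask whether the matrices of the Gaussian RBF kernel have this property. For $n$ points drawn from a bounded density in fixed dimension $d$, we show that coherence cannot stay bounded as $n$ and the rank $r$ grow. When the support is bounded, we reduce the problem to polynomial regression, whatever the bandwidth. The squared coherence is then at least of order $\min\{n/r,\,r^{1/d}\}$, and among convex bodies the maximal leverage is asymptotically smallest for ellipsoids and largest for simplices. For normal data we find the exact exponent of growth in $n$, which reaches its largest possible value at a rank of order $\log^d n$. Finally, we show that the Nyström method succeeds nonetheless: $(1+o(1))r$ uniformly sampled columns outperform the best rank-$r$ approximation.

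## 1 Introduction

Kernel methods work with an $n\times n$ matrix $G$ that is often too large to form. The Nyström method (Williams and Seeger, 2001) replaces it by an approximation built from a few columns, usually chosen uniformly at random. Talwalkar and Rostamizadeh (2010) tied the success of this choice to the *coherence* $\mu$, which is $\sqrt n$ times the largest entry, in absolute value, of the top $r$ eigenvectors. They proved that $O(r\mu^2\log r)$ columns recover a matrix of rank $r$. Gittens (2011) treated matrices of full rank using the smaller *leverage coherence* $\mu_0\le\mu^2$, and Mohri and Talwalkar (2010) studied how to estimate coherence from data.

One motivation for this theory was the good performance of the method on RBF kernels. Yet the two RBF datasets of Talwalkar and Rostamizadeh behaved very differently. For one, coherence grew slowly with $n$, as it does for random orthogonal matrices, while for the other it grew quickly. The kernel alone cannot decide the matter. Equally spaced points on a circle give a circulant matrix with $\mu\le\sqrt2$, but moving one point far away creates an eigenvector close to a coordinate vector. We therefore ask: *how coherent is the RBF kernel matrix of a random sample, as a function of the sample size, the rank and the distribution?*

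Earlier work does not seem to address this question for finite $n$. For the limiting integral operator, uniformly bounded eigenfunctions are a common assumption (Mendelson and Neeman, 2010; Vakili et al., 2021), known to fail in explicit examples (Minh et al., 2006). The closest result is that of Dommel and Pichler (2025), who bound the eigenfunctions of the Gaussian kernel on a cube by a power of their index. Our approach also has three antecedents. Belkin (2018) used approximation theory to show that leading eigenspaces depend little on the measure. Pauwels et al. (2018) related leverage scores to Christoffel functions for kernels of finite smoothness. Barthelmé and Usevich (2021) described the eigenvectors through orthogonal polynomials when the points are fixed and the bandwidth tends to infinity.

Our main contribution is the set of growth laws in Table 1, which hold at every fixed bandwidth. As a consequence, the eigenfunctions of the Gaussian kernel are not uniformly bounded for *any* distribution with a bounded density. We also prove that uniform sampling needs only $(1+o(1))r$ columns, even in cases where $\mu=n^{1/2-o(1)}$.

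| Distribution | Range | Coherence |
|---|---|---|
| Bounded density and support | $n\ge 2r$ | $\mu^2\ge\mu_0\gtrsim\min\{n/r,\ r^{1/d}\}$ |
| Uniform on an ellipsoid | $n\gg r^2\log r$ | $\mu_0\sim\frac{2}{d+1}(d!\,r)^{1/d}$, least among convex bodies |
| Uniform on a simplex | $n\gg r^2\log r$ | $\mu_0\sim r$, greatest among convex bodies |
| Uniform on an interval | $n=\infty$ | $\mu=\sqrt{2r}+O(1)$ |
| Normal | $r\gtrsim\log^d n$ | $\mu^2=n^{\gamma+o(1)}$, with $\gamma$ explicit |

*Table 1: A summary of the results, for fixed $d$ and $r\to\infty$.*

Section 2 gives definitions and two standard tools. Section 3 treats data with bounded support, and Section 4 treats normal data. Section 5 contains the bound for the Nyström method.

## 2 Preliminaries

Let $x_1,\dots,x_n$ be independent draws from a distribution $\rho$ with a density on $\mathbb R^d$, and let $G_{ij}=\kappa(x_i,x_j)$, where $\kappa(x,y)=e^{-|x-y|^2/2}$. Other bandwidths are obtained by rescaling $\rho$. Write $G=V\Sigma V^\top$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_n>0$. The dimension $d$ is fixed, limits are taken as $r\to\infty$, and "w.h.p." means with probability tending to one.

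We write $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm, $\|\cdot\|_B$ for the supremum norm on a set $B$, and $|B|$ for its volume. The space of polynomials of degree at most $m$ is $\mathcal P_m$. For integer $m$ its dimension is $N_m=\binom{m+d}{d}$.

### 2.1 Nyström method

Let $w(x)=e^{-|x|^2/2}$. The reproducing kernel Hilbert space $H$ of $\kappa$ consists of the functions
$$f(x)=w(x)\sum_\alpha c_\alpha x^\alpha\qquad\text{with}\qquad \|f\|_H^2=\sum_\alpha \alpha!\,c_\alpha^2<\infty$$
(Steinwart et al., 2006). These functions vanish at infinity and satisfy $|f(x)|\le\|f\|_H$.

Sample $l$ indices uniformly without replacement. Let $C$ hold the corresponding columns of $G$, and let $W$ be the corresponding principal submatrix. The Nyström approximation is $\widetilde G=CW^+C^\top$. The residual $G-\widetilde G$ is the Gram matrix of the projections of the $\kappa(x_i,\cdot)$ onto the functions vanishing at the sampled points. It is therefore positive semidefinite, and
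$$(G-\widetilde G)_{ii}=\max\{f(x_i)^2:\ \|f\|_H\le1,\ f=0\text{ at the sampled points}\}.\tag{1}$$

### 2.2 Coherence

**Definition 1 (Coherence).** The coherence and the leverage coherence at rank $r$ are
$$\mu=\sqrt n\max_{i\le n,\ j\le r}|V_{ij}|,\qquad \mu_0=\frac nr\max_{i\le n}\sum_{j\le r}V_{ij}^2 .$$

Thus $\mu_0\le\mu^2\le r\mu_0\le n$. It is convenient to restate the definition in terms of functions. Let $\nu$ be the empirical measure of the sample. The quadratic form $\|f\|_\nu^2$ on $H$ has nonzero eigenvalues $\lambda_j=\sigma_j/n$. Its eigenfunctions $\phi_j$, normalized in $L^2(\nu)$, satisfy
$$\phi_j(x_i)=\sqrt n\,V_{ij},\qquad \langle f,\phi_j\rangle_\nu=\lambda_j\langle f,\phi_j\rangle_H .$$
In particular $\mu^2\le1/\lambda_r$. The projection $\Pi$ onto the span of $\phi_1,\dots,\phi_r$ is orthogonal for both inner products, and
$$\|\Pi f\|_\nu^2\ge\lambda_r\|\Pi f\|_H^2,\qquad \|f-\Pi f\|_\nu^2\le\lambda_{r+1}\|f-\Pi f\|_H^2 .\tag{2}$$
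Define the leverage function
$$\ell_r(x)=\sum_{j\le r}\phi_j(x)^2=\max\{f(x)^2:\ f=\Pi f,\ \|f\|_\nu\le1\}.$$
Then $\mu=\max_{j\le r}\sup|\phi_j|$ and $r\mu_0=\sup\ell_r$, with suprema over the support of $\nu$. These formulas also make sense for $\nu=\rho$, where the $\phi_j$ are the eigenfunctions of the integral operator. We refer to that case as $n=\infty$.

### 2.3 Two tools

**Theorem 1 (Brudnyi and Ganzburg, 1973).** *If $B\subset\mathbb R^d$ is a convex body, $E\subset B$ has positive volume and $p\in\mathcal P_m$, then $\|p\|_B\le(4d|B|/|E|)^m\|p\|_E$.*

**Theorem 2 (Matrix Chernoff bound; Tropp, 2012).** *Let $z_1,\dots,z_n\in\mathbb R^N$ be i.i.d. with $\mathbb E z_1z_1^\top=I$ and $|z_1|^2\le\Lambda$. For $0<\eta<1$, we have $\|\frac1n\sum_i z_iz_i^\top-I\|\le\eta$ with probability at least $1-2Ne^{-\eta^2n/(3\Lambda)}$.*

## 3 Data with bounded support

In Sections 3.1 and 3.2 we make the following assumption. It allows $\rho$ to depend on $r$, which will be useful in Section 5.

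**(A)** *The distribution $\rho$ has density at most $M$ and is supported in the ball $B$ of radius $R\ge1$ about the origin, where $M,R\le r^{o(1)}$.*

We set $k=(d!\,r)^{1/d}$, the degree at which $\mathcal P_k$ has dimension about $r$.

### 3.1 Reduction to polynomials

The eigenvalue $\lambda_r$ turns out to be roughly $k^{-k}$. The distribution and the bandwidth contribute only factors such as $R^k$ and $e^{R^2}$, which are $k^{o(k)}$. This difference of scale drives the argument.

Let $m$ be an integer of order $k$, and let $f_{[m]}\in w\mathcal P_m$ be the truncation of the series of $f\in H$. By the Cauchy–Schwarz inequality,
$$|f(x)-f_{[m]}(x)|^2\le\|f\|_H^2\,e^{-|x|^2}\sum_{j>m}\frac{|x|^{2j}}{j!}\le\|f\|_H^2\,\frac{|x|^{2m+2}}{(m+1)!}.$$
Also, the coefficients of $p\in\mathcal P_m$ are at most $C_d^m\|p\|_B$, as one sees by expanding $p$ in Chebyshev polynomials on a cube inside the unit ball. Hence
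$$\|f-f_{[m]}\|_B\le k^{-m/2+o(k)}\|f\|_H,\qquad \|wp\|_H\le k^{m/2+o(k)}\|p\|_B .\tag{3}$$

We first show that slightly more than $N_m$ random points control every polynomial of degree $m$. The counting is in the style of sample compression (Floyd and Warmuth, 1995). The consequence (5) is a sampling inequality of the type studied by Rieger and Zwicknagl (2010).

**Lemma 1.** *Fix $\eta>0$. Let $m$ be an integer of order $k$, and let $(1+\eta)N_m\le n\le\infty$. Then w.h.p., for all $p\in\mathcal P_m$ and $f\in H$,*
$$\|p\|_B\le k^{o(k)}\|p\|_\nu,\tag{4}$$
$$\|f\|_B\le k^{o(k)}\big(\|f\|_\nu+k^{-m/2}\|f\|_H\big).\tag{5}$$

*Proof.* Let $q=6^{-(1+\eta)/\eta}$ and $A=4dM|B|/q=k^{o(1)}$. By Theorem 1, any $p\in\mathcal P_m$ with $\|p\|_B>A^m$ satisfies $\rho\{|p|\le1\}\le q$. This proves (4) for $n=\infty$.

For finite $n$, put $N=N_m$ and consider a block of $t=\lceil(1+\eta)N\rceil$ sample points. Almost surely, the values at any $N$ of them determine an element of $\mathcal P_m$. The polynomials bounded by one on the block therefore form a bounded polytope. Call the block *good* if $\|p\|_B\le A^m$ throughout this polytope.

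If the block is not good, the inequality fails at a vertex. A vertex is determined by $N$ of the points and $N$ signs, and it must be bounded by one at the other $t-N$ points, which are independent of it. The probability that the block is not good is thus at most
$$\binom tN2^Nq^{t-N}\le3^t6^{-t}=2^{-t}.$$

Now form $\lfloor n/t\rfloor$ disjoint blocks. By Markov's inequality, w.h.p. at least half are good. Then $\|p\|_\nu^2\ge A^{-2m}\|p\|_B^2/(4t)$, which gives (4). To obtain (5), apply (4) to $f_{[m]}/w$, and use (3) and $e^{-R^2/2}\le w\le1$ on $B$. ∎

The next lemma locates the eigenvalues. For the integral operator on an interval, such asymptotics go back to Widom (1964).

**Lemma 2.** *If $2r\le n\le\infty$, then w.h.p. both $\lambda_r$ and $\lambda_{r+1}$ equal $k^{-k+o(k)}$.*

*Proof.* For $m=\lceil k\rceil-d-1$ we have $N_m<r$. On the subspace $\{f_{[m]}=0\}$, of codimension $N_m$, (3) gives $\|f\|_\nu^2\le k^{-k+o(k)}\|f\|_H^2$.

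For $m=\lceil k\rceil$ we have $r<N_m=(1+o(1))r$. On $w\mathcal P_m$, (3) and (4) give $\|f\|_\nu^2\ge k^{-k-o(k)}\|f\|_H^2$. The min–max principle completes the proof. ∎

The leverage function of polynomial regression, or reciprocal Christoffel function, is
$$K_m^\nu(x)=\sup\{p(x)^2:\ p\in\mathcal P_m,\ \|p\|_\nu\le1\}.$$
It does not involve the kernel, and it is invariant under affine changes of the data.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $2r\le n\le\infty$. Then w.h.p., uniformly on the support of $\nu$,*
$$(1-o(1))\,K^\nu_{(1-\varepsilon)k}\ \le\ \ell_r\ \le\ (1+o(1))\,K^\nu_{(1+\varepsilon)k}.$$

*Proof.* Define $K^w_m$ like $K_m^\nu$, with $w\mathcal P_m$ in place of $\mathcal P_m$. Let $m_\pm=\lfloor(1\pm\varepsilon/2)k\rfloor$, and let $\Delta$ denote any quantity bounded by $k^{-\varepsilon k/4+o(k)}$.

Suppose first that $f=\Pi f$ and $\|f\|_\nu\le1$. By (2) and Lemma 2, $\|f\|_H\le k^{k/2+o(k)}$, so $\|f-f_{[m_+]}\|_B\le\Delta$ by (3). Therefore
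$$\sqrt{\ell_r}\le(1+\Delta)\sqrt{K^w_{m_+}}+\Delta.$$

Suppose next that $f\in w\mathcal P_{m_-}$ and $\|f\|_\nu\le1$. By (3) and (4), $\|f\|_H\le k^{m_-/2+o(k)}$. The function $h=f-\Pi f$ satisfies $\|h\|_H\le\|f\|_H$, and $\|h\|_\nu\le k^{-k/2+o(k)}\|f\|_H$ by (2) and Lemma 2. Inequality (5) with $m=\lceil k\rceil$ gives $\|h\|_B\le\Delta$. Since $\|\Pi f\|_\nu\le1$, we obtain
$$\sqrt{\ell_r}\ge\sqrt{K^w_{m_-}}-\Delta.$$
The additive errors are negligible, because the choice $f=w$ shows that $K_m^w\ge e^{-R^2}$ on $B$.

It remains to remove the weight. Since $R=k^{o(1)}$, the Taylor polynomials of $w$ and $1/w$ of degree $\lfloor\varepsilon k/3\rfloor$ have relative error $o(1)$ on $B$. Multiplying test polynomials by them gives
$$K^w_{m_+}\le(1+o(1))K^\nu_{(1+\varepsilon)k},\qquad K^\nu_{(1-\varepsilon)k}\le(1+o(1))K^w_{m_-}.\qquad∎$$

### 3.2 Coherence bounds

We now need the size of the polynomial leverage function. On convex bodies its extreme orders, $m^{d+1}$ and $m^{2d}$, are known (see Ditzian and Prymak, 2016), and the ball and the simplex are classical examples. We give a short proof with exact constants. The lower bound is a polynomial version of Rellich's boundary identity.

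**Lemma 3.** *Let $\rho$ be uniform on a convex body $\Omega$, and let $\Lambda_m=\max_\Omega K_m^\rho$. Then*
$$L_m:=N_m\Big(1+\frac{2m}{d+1}\Big)\ \le\ \Lambda_m\ \le\ N_m^2 .$$
*For an ellipsoid, $K_m^\rho=\Lambda_m=L_m$ at every boundary point. For a simplex, $\Lambda_m=N_m^2$.*

*Proof.* Place the origin at any point of $\Omega$. In polar coordinates, a uniform point is $X=\theta Y$, where $Y\in\partial\Omega$ and $\theta$ is independent of $Y$, with $\Pr(\theta\le t)=t^d$ on $[0,1]$.

The orthonormal polynomials for $\theta$ are the Jacobi polynomials $\sqrt{(2j+d)/d}\,P_j^{(d-1,0)}(1-2t)$. Their squares at $t=0$ are
$$\frac{2j+d}{d}\binom{j+d-1}{j}^2=N_j^2-N_{j-1}^2,\qquad N_{-1}=0.$$
Hence $u(0)^2\le N_m^2\,\mathbb Eu(\theta)^2$ for univariate $u$ of degree at most $m$, and this is sharp. Taking $u(t)=p(tY)$ and averaging over $Y$ gives $K_m^\rho(0)\le N_m^2$. If the origin is a vertex of a simplex, then $\theta$ is a linear function of $X$, so equality holds.

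For the lower bound, let $D=x\cdot\nabla$. Checking on homogeneous polynomials shows that $\mathbb Ep(Y)=\mathbb E(p+Dp/d)(X)$ for every polynomial $p$. Apply this to $K_m^\rho=\sum_a p_a^2$, where the $p_a$ form an orthonormal basis of $\mathcal P_m$. The sum $\sum_a\langle Dp_a,p_a\rangle_\rho$ is the trace of $D$ on $\mathcal P_m$, which we may compute in the monomial basis. Thus
$$\mathbb EK_m^\rho(Y)=N_m+\frac2d\sum_{|\alpha|\le m}|\alpha|=L_m.\tag{6}$$

Finally, the uniform measure on the unit ball is the projection of the uniform measure on the unit sphere of $\mathbb R^{d+2}$. By symmetry, the polynomial leverage function of that sphere is constant. It therefore equals the dimension $\binom{m+d+1}{d+1}+\binom{m+d}{d+1}=L_m$. So $K_m^\rho\le L_m$ on the ball, and (6) forces equality on its boundary. Affine invariance extends this to ellipsoids. ∎

The ball gives a lower bound for all distributions, with no regularity assumption on the support.

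**Theorem 4.** *Let $2r\le n\le\infty$ and $\delta\in(0,1)$. With probability at least $1-\delta-o(1)$,*
$$\mu^2\ \ge\ \mu_0\ \ge\ (1-o(1))\Big(\frac rn+\frac{C_d\,M|B|}{\delta\,r^{1/d}}\Big)^{-1}.$$

*Proof.* Let $x_*$ be a point of largest norm in the support of $\nu$. Let $B_*$ be the ball about the origin with $x_*$ on its boundary, and let $m=\lfloor k/2\rfloor$. Lemma 3 provides $p\in\mathcal P_m$, depending only on $x_*$, such that
$$p(x_*)=1,\qquad \int_{B_*}p^2\,dx=|B_*|/L_m .$$
If $n=\infty$, then $\|p\|_\nu^2\le M|B|/L_m$.

If $n$ is finite, then $\rho(B_*)\ge1/2$ except with probability $2^{-n}$. Given such an $x_*$, the other points are independent with density at most $2M$ on $B_*$. By Markov's inequality, with conditional probability at least $1-\delta$,
$$\|p\|_\nu^2\le\frac1n+\frac{2M|B|}{\delta L_m}.$$
Since $K_m^\nu(x_*)\ge\|p\|_\nu^{-2}$ and $L_m\ge c_d\,r^{1+1/d}$, the claim follows from Theorem 3 with $\varepsilon=1/2$. ∎

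For fixed $\rho$ and $2r\le n=o(r^{1+1/d})$, the theorem gives $\mu_0\sim n/r$, the largest value possible. For the uniform distribution on a ball and $n\gg r^{1+1/d}\log r$, Theorems 2 and 3 and Lemma 3 give $\mu_0=O(r^{1/d})$. Both terms in the bound are therefore needed.

**Corollary 1.** *If $\rho$ is any distribution with a bounded density on $\mathbb R^d$, then the eigenfunctions of the Gaussian kernel are not uniformly bounded on its support.*

*Proof.* For bounded support, use Theorem 4 with $n=\infty$. Otherwise, recall that $\sum_j\lambda_j=1$ and that $\sum_j\lambda_j\phi_j(x)^2=1$ on the support. Each $\phi_j$ vanishes at infinity, so a uniform bound would contradict dominated convergence as $|x|\to\infty$. ∎

For convex bodies we obtain the exact range of the leverage coherence.

**Theorem 5.** *Let $\rho$ be uniform on a fixed convex body $\Omega$, and let $n=\infty$ or $n/(r^2\log r)\to\infty$. Then w.h.p.*
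$$(1-o(1))\,\frac{2}{d+1}\,(d!\,r)^{1/d}\ \le\ \mu_0\ \le\ (1+o(1))\,r .$$
*Ellipsoids attain the lower bound, and simplices attain the upper bound.*

*Proof.* Let $m$ be of order $k$. We claim that w.h.p. the maximum of $K_m^\nu$ on the support of $\nu$ is $(1+o(1))\Lambda_m$. Only finite $n$ needs an argument. Since $\Lambda_m=O(r^2)$, Theorem 2 applied to an orthonormal basis of $\mathcal P_m$ gives $K_m^\nu=(1+o(1))K_m^\rho$ uniformly.

Let $x$ maximize $K_m^\rho$, which is a polynomial of degree $2m$. Markov's inequality for derivatives, applied on segments from $x$, shows that $K_m^\rho\ge(1-8m^2t)\Lambda_m$ on $x+t(\Omega-x)$. This set has probability $t^d$. As $n/m^{2d}\to\infty$, it contains a sample point w.h.p. for some $t=o(m^{-2})$. The claim follows.

Now apply Theorem 3 and Lemma 3, use $N_m\sim m^d/d!$, and let $\varepsilon\to0$. ∎

### 3.3 The interval

On an interval we can describe the individual eigenfunctions, and hence $\mu$ itself. Let $P_j$ be the Legendre polynomials.

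**Theorem 6.** *Let $\rho$ be uniform on $[-R,R]$ for a fixed $R>0$, and let $n=\infty$. Uniformly on the interval,*
$$\phi_{j+1}(x)=\pm\sqrt{2j+1}\,P_j(x/R)+O(1).$$
*In particular, $\mu=\sqrt{2r}+O(1)$.*

*Proof.* Constants may depend on $R$. Write $\widehat P_j=\sqrt{2j+1}\,P_j(\cdot/R)$, and let $e_0,e_1,\dots$ be the orthonormalization of $w,wx,wx^2,\dots$ in $L^2(\rho)$. We compare $e_j$ with $\widehat P_j$, and then $\phi_{j+1}$ with $e_j$.

*Step 1.* Both $w$ and $1/w$ are uniformly within $O(2^{-t})$ of $\mathcal P_t$. Since $\widehat P_i\perp\mathcal P_{i-1}$ and $e_j\perp w\mathcal P_{j-1}$, it follows that $\langle e_j,\widehat P_i\rangle_\rho=O(2^{-|i-j|})$. These coefficients vanish when $i-j$ is odd.

Stieltjes' inequality states that $|P_{i+2}-P_i|=O((i+1)^{-1/2})$ on $[-1,1]$ (Szegő, 1975, §7.33). It gives $\widehat P_i=\widehat P_j+O(|i-j|)$ when $i-j$ is even. Hence $e_j=c_j\widehat P_j+O(1)$ for a scalar $c_j$. To find this scalar, integrate $(xe_j^2)'$:
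$$e_j(R)^2=1+2\langle xe_j',e_j\rangle_\rho=1+2j-2\|xe_j\|_\rho^2=2j+O(1).$$
Since $\widehat P_j(R)=\sqrt{2j+1}=\sup|\widehat P_j|$, we conclude that $e_j=\pm\widehat P_j+O(1)$.

*Step 2.* Put $a_j=(R/2)^{2j}/j!$, so that $a_{j+1}/a_j=O(1/j)$. Let $T_i$ and $U_i$ be the Chebyshev polynomials of the first and second kinds. The coefficient of $T_i(x/R)$ in $x^{i+2t}$ is at most $2(R/2)^{i+2t}\binom{i+2t}{t}$. By Cauchy–Schwarz, the square of its coefficient in $f/w$ is at most
$$4\|f\|_H^2\sum_{t\ge0}\Big(\frac R2\Big)^{2i+4t}\frac{(i+2t)!}{t!^2\,(i+t)!^2}=O(a_i)\|f\|_H^2,$$
where we used $i!\,(i+2t)!\le4^t(i+t)!^2$. Similarly, the explicit coefficients of $U_i$ and the inequality $(i-t)!^2\le i!\,(i-2t)!$ give
$$\|wU_i(\cdot/R)\|_H^2=\sum_{t\le i/2}\Big(\frac2R\Big)^{2i-4t}\frac{(i-t)!^2}{t!^2\,(i-2t)!}=O(1/a_i).$$
The coefficients of a polynomial $p$ in the basis $U_i(\cdot/R)$ are $O(\|p\|_\rho)$. Summing the two estimates over $i\ge j$ and $i\le j$ respectively yields
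$$\operatorname{dist}_{L^2(\rho)}(f,w\mathcal P_{j-1})=O(a_j^{1/2})\|f\|_H\quad\text{for }f\in H,\tag{7}$$
$$\|f\|_H=O(a_j^{-1/2})\|f\|_\rho\quad\text{for }f\in w\mathcal P_j.\tag{8}$$
By the min–max principle, $\lambda_{j+1}$ is of order $a_j$.

Let $u_i=\langle\phi_{j+1},e_i\rangle_\rho=\lambda_{j+1}\langle\phi_{j+1},e_i\rangle_H$. Using (7) in the first expression and (8) in the second gives
$$u_i^2=O\big(\min\{a_i/a_j,\ a_j/a_i\}\big).$$
Thus $|u_j|=1-O(1/j)$ and $\sum_{i\ne j}|u_i|\sqrt{i+1}=O(1)$. By Step 1, $\phi_{j+1}=\sum_iu_ie_i=\pm\widehat P_j+O(1)$. ∎

On a cube, the products $\prod_a\phi_{\alpha_a+1}(x_a)$ form an eigenbasis, with eigenvalues $e^{O(|\alpha|+1)}/|\alpha|!$. The first $r$ of them include all those with $|\alpha|\le(1-o(1))k$, and none with $|\alpha|\ge(1+o(1))k$. For this basis,
$$\mu^2\sim(2k/d)^d=2^d\,d!\,r/d^d,$$
which is the exact rate in the setting of Dommel and Pichler (2025).

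## 4 Normal data

For normal data, coherence is governed by the outermost sample points and is much larger. After a rigid motion, we may assume that $\rho$ is centered, with independent coordinates of variances $s_1^2\ge\dots\ge s_d^2>0$. Define $b_a$ by $\sinh b_a=1/(2s_a)$, and let
$$g_a(\beta)=1-\frac{\tanh(\beta b_a)}{\tanh b_a},\qquad g=g_1,\qquad \gamma(\tau)=\min_{0\le\beta\le1}\{\beta\tau+g(\beta)\}.$$
On $[0,1]$ we have $0\le g_a\le g$, because $\tanh(\beta b)/\tanh b$ is nondecreasing in $b$. The function $g$ is convex, and $\gamma$ is nondecreasing and 1-Lipschitz. Moreover,
$$\gamma(\tau)=\tau\ \text{ for }\tau\le\tau_-:=\frac{2b_1}{\sinh2b_1},\qquad \gamma(\tau)=1\ \text{ exactly when }\tau\ge\tau_+:=b_1\coth b_1 .$$
We set $\gamma(\infty)=1$.

**Theorem 7.** *Let $\rho$ be a fixed normal distribution as above, and let $r\le n$ satisfy*
$$\frac{2\,(d!\,b_1\cdots b_d\,r)^{1/d}}{\log n}\to\tau\in(0,\infty].$$
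*Then $\log\mu^2/\log n\to\gamma(\tau)$ in probability.*

For a given large rank, the curve $n\mapsto\mu$ thus has three parts on the logarithmic scale. It first follows the trivial bound $\sqrt n$, then bends, and finally settles at the other trivial bound $\lambda_r^{-1/2}$.

*Proof.* Since $\mu$ is nondecreasing in $r$ and $\mu^2\le n$, it suffices to treat $\tau<\tau_+$. In that case $r=n^{o(1)}$. All estimates on the sample below hold w.h.p.

The integral operator of $\rho$ has explicit Hermite eigenfunctions $\psi_\alpha$, orthonormal in $L^2(\rho)$ (Rasmussen and Williams, 2006, §4.3.1). Their eigenvalues are $c\,e^{-\omega(\alpha)}$, where $\omega(\alpha)=2\sum_ab_a\alpha_a$ and $c=\prod_a(1-e^{-2b_a})$. Thus $f=\sum_\alpha f_\alpha\psi_\alpha$ has $\|f\|_H^2=c^{-1}\sum_\alpha e^{\omega(\alpha)}f_\alpha^2$. Mehler's formula gives, for $\beta>0$ and $y\in\mathbb R^d$,
$$Z_\beta(y):=\sum_\alpha e^{-\beta\omega(\alpha)}\psi_\alpha(y)^2=\prod_{a=1}^d\frac{\exp\big(g_a(\beta)\,y_a^2/(2s_a^2)\big)}{\sqrt{(1-e^{-4\beta b_a})\tanh b_a}}.\tag{9}$$

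Let $Q(y)=\sum_ay_a^2/(2s_a^2)$. Under $\rho$ it has a gamma distribution with tail $e^{-(1+o(1))t}$, so $\max_iQ(x_i)\le(1+o(1))\log n$. For fixed $\beta\in(0,1]$, (9) gives $Z_\beta=O(e^{g(\beta)Q})$.

For fixed $u>0$, let $H_u$ be the span of the $\psi_\alpha$ with $\omega(\alpha)\le u\log n$. Let $\Psi_u$ be the vector of these functions, and let $f^u$ be the component of $f$ in $H_u$. Counting lattice points gives $\dim H_u\sim(u/\tau)^dr$.

*Step 1: comparing the sample with $\rho$.* Let $u<\tau_+$, and let $\beta\in(0,1]$ attain $\gamma(u)<1$. We have $|\Psi_u|^2\le n^{\beta u}Z_\beta$. Hence $|\Psi_u|^2=O(n^{\gamma(u)})$ on $\{Q\le\log n\}$, and its $\rho$-integral over the complement is at most $n^{\gamma(u)-1+o(1)}$. The truncated vector $\Psi_u\mathbf 1_{\{Q\le\log n\}}$ therefore has second moment matrix $I-o(1)$. Applying Theorem 2 after whitening it, we get
$$\|f\|_\nu^2\ge\tfrac12\|f\|_\rho^2\qquad(f\in H_u).\tag{10}$$

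By Markov's inequality, $\sum_{\omega(\alpha)>u\log n}e^{-\omega(\alpha)}\|\psi_\alpha\|_\nu^2\le n^{-u+o(1)}$. Cauchy–Schwarz then gives
$$\|f-f^u\|_\nu^2\le n^{-u+o(1)}\|f\|_H^2\qquad(f\in H).\tag{11}$$
Use (11) with $u<\tau$, and (10) with $\tau<u<\tau_+$, in the min–max principle. It follows that both $\lambda_r$ and $\lambda_{r+1}$ equal $n^{-\tau+o(1)}$. Using (10) and (11) with $u=\tau$ gives, for all $f\in H$,
$$\|f\|_\rho^2\le n^{o(1)}\|f\|_*^2,\qquad\text{where }\ \|f\|_*^2=\|f\|_\nu^2+n^{-\tau}\|f\|_H^2 .\tag{12}$$

*Step 2: the upper bound.* Let $\beta\in(0,1]$ attain $\gamma(\tau)$. We have
$$f(y)^2\le Z_\beta(y)\sum_\alpha e^{\beta\omega(\alpha)}f_\alpha^2,\qquad e^{\beta\omega}\le n^{\beta\tau}(1+n^{-\tau}e^{\omega}).$$
Together with (12), this yields
$$\max_if(x_i)^2\le n^{\gamma(\tau)+o(1)}\|f\|_*^2\qquad(f\in H).\tag{13}$$
For $j\le r$ we have $\|\phi_j\|_*^2=1+n^{-\tau}/\lambda_j\le n^{o(1)}$. Hence $\mu^2\le n^{\gamma(\tau)+o(1)}$.

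*Step 3: a point where $H_u$ is large.* Fix $u<\tau$, let $\beta$ attain $\gamma(u)$, and put $v=u/|g'(\beta)|$. Either $\beta<1$ and $v=1$, or $\beta=1$, $g(\beta)=0$ and $v\le1$. In both cases $\beta u+vg(\beta)=\gamma(u)$.

Fix $\xi\in(0,1)$. The unit ball about $(s_1\sqrt{2\xi v\log n},0,\dots,0)$ has probability $n^{-\xi v+o(1)}$, so it contains a sample point $y$. By (9), $Z_\beta(y)=n^{\xi vg(\beta)+o(1)}$.

Give $\alpha$ the probability $e^{-\beta\omega(\alpha)}\psi_\alpha(y)^2/Z_\beta(y)$. Differentiating $\log Z_\beta(y)$ in $\beta$ shows that $\omega(\alpha)$ has mean $(\xi u+o(1))\log n$ and variance $O(\log n)$. By Chebyshev's inequality, at least half of the probability lies on indices with $\omega(\alpha)=(\xi u+o(1))\log n$. These indices belong to $H_u$, so
$$|\Psi_u(y)|^2\ge n^{\beta\xi u-o(1)}Z_\beta(y)=n^{\xi\gamma(u)-o(1)}.$$
Letting $\xi\to1$, we find $f\in H_u$ and an index $i$ with $\|f\|_\rho=1$ and $f(x_i)^2\ge n^{\gamma(u)-o(1)}$. Also, $\|f\|_\nu^2\le\int|\Psi_u|^2d\nu\le n^{o(1)}$ by Markov's inequality.

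*Step 4: the lower bound.* Let $h=f-\Pi f$. By (2), $\|h\|_*\le n^{-\tau/2+o(1)}\|h\|_H$. Since $f\in H_u$, (12) gives
$$\|h\|_H^2=\langle f,h\rangle_H\le c^{-1}n^u\|h\|_\rho\le n^{u-\tau/2+o(1)}\|h\|_H .$$
Thus $\|h\|_*^2\le n^{-2(\tau-u)+o(1)}$. By (13) and the Lipschitz property of $\gamma$,
$$h(x_i)^2\le n^{\gamma(u)-(\tau-u)+o(1)}=o\big(f(x_i)^2\big).$$
Since $\|\Pi f\|_\nu\le n^{o(1)}$, we obtain $r\mu^2\ge\ell_r(x_i)\ge n^{\gamma(u)-o(1)}$. Letting $u\to\tau$ completes the proof. ∎

## 5 Nyström method bound

The bound of Gittens (2011) gives spectral error $O(n/l)\,\sigma_{r+1}$ from order $r\mu_0\log r$ columns. For a fixed bounded density with bounded support, Theorem 4 shows that this asks for at least order $\min\{n,r^{1+1/d}\}$ columns. For normal data with $\tau\ge\tau_+$, Theorem 7 shows that it asks for at least $n^{1-o(1)}$.

Approximation theory does better in special cases. Estimates based on fill distance (Rieger and Zwicknagl, 2010) lead to $O(r\log r)$ columns for uniform data on a cube, and in one dimension Gaussian interpolation converges for arbitrary nodes (Yarotsky, 2013). Lemma 1 gives the asymptotically optimal number in every dimension.

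**Theorem 8.** *Fix $\varepsilon\in(0,1)$, and let $2r\le n<\infty$ and $l=\lceil(1+\varepsilon)r\rceil$. Suppose that (A) holds, or that $\rho$ is a fixed normal distribution and $\log\log n=o(\log r)$. Then w.h.p.*
$$\|G-\widetilde G\|_F\le\operatorname{tr}(G-\widetilde G)=o(\sigma_{r+1}).$$

*Proof.* Assume (A), and let $m=\lfloor(1+\varepsilon/2)^{1/d}k\rfloor$. For large $r$ we have $l\ge(1+\varepsilon/4)N_m$. The $l$ sampled points are independent draws from $\rho$, so (5) holds for their empirical measure. By (1),
$$\operatorname{tr}(G-\widetilde G)\le n\,k^{-m+o(k)}.$$
Lemma 2 gives $\sigma_{r+1}=n\,k^{-k+o(k)}$. The claim follows because $m-k$ is positive and of order $k$.

For normal data, w.h.p. all points lie within $2s_1\sqrt{\log n}=r^{o(1)}$ of the mean. Conditioned on this event, they are independent draws from a distribution satisfying (A). ∎

No choice of $l\le r$ columns can achieve this, since a matrix of rank at most $r$ has error at least $\sigma_{r+1}$. In the normal case, Theorem 7 applies with $\tau=\infty$. These matrices therefore have coherence $n^{1/2-o(1)}$, and uniform sampling is still asymptotically optimal for them.

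## 6 Conclusion and future work

In this work we determined how the coherence of a Gaussian kernel matrix depends on the data. For bounded support it is governed by polynomial regression, and it grows at least as a power of the rank. For normal data it is nearly maximal from a polylogarithmic rank onward. In both settings the Nyström method succeeds because of the smoothness of the kernel, and incoherence is not needed.

Our results are asymptotic in fixed dimension, so they do not give numerical predictions for the rank-100 experiments of Talwalkar and Rostamizadeh. It would be useful to let the dimension grow with the rank, and to determine $\mu$, in addition to $\mu_0$, on general convex bodies. Finally, Theorem 8 assumes exact arithmetic, and $W$ is very ill conditioned. Whether coherence governs the number of columns needed at a fixed precision is a question we leave open.
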